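# A multiplier criterion for higher-order adjacent derivatives of perturbation maps in parametric vector optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the leading terms of a parametric vector optimization problem guarantee that the $m$th-order adjacent derivative of the perturbation map is nonempty and equals the set of minimal values of the leading-order problem. The spaces are finite dimensional, $m\ge2$, and the ordering cone is solid. The data are $C^1$ with weighted homogeneous leading terms, and the leading constraints satisfy Robinson's condition. The decisions lie in a compact set, and the reference efficient value is attained at only one of them.

The multipliers attached to the critical directions of the leading terms define an open convex cone $\Gamma$. The formula holds on an open set of nonzero directions, for all problems with the given leading terms, if and only if this set lies in $\Gamma$ and the minimal and weakly minimal values of the leading-order problem coincide there. Corresponding criteria are proved for the proper and the weak perturbation maps. No growth condition, Hölder continuity, directional compactness, or single-valuedness is assumed.

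**MSC:** 90C29; 90C31; 49J52; 49J53

**Keywords:** higher-order adjacent derivative; perturbation map; proper perturbation map; weak perturbation map; critical direction; Lagrange multiplier

## 1 Introduction

The perturbation map of a parametric vector optimization problem assigns to each parameter the set of efficient values. Tanino [1] compared its contingent derivative with the minimal points of the derivative of the feasible value map, and this comparison was refined in [2, 3]. Semi-differentiability was studied in [4], and second-order results can be found in [5, 6]. Higher-order derivatives of the type introduced by Studniarski [7] were applied to perturbation maps in [8–10], and higher-order proto-differentiability was considered in [11]. For the $m$th-order adjacent derivative, Tung [12, Theorem 4.1] stated the formula

$$D^{bm}\mathcal F(u)=\operatorname{Min}_K D^{bm}F(u)=\operatorname{Min}_K A(u),\qquad A(u):=\{P(x,u)\mid x\in T(u)\}. \tag{1}$$

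Here $F$ is the feasible value map, $\mathcal F$ the perturbation map, $P$ the leading form of degree $m$ of the objective, and $T$ the adjacent derivative of the constraint map. Theorems 4.2 and 4.3 of [12] are the proper and weak versions.

The hypotheses used for (1) in [12] include directional compactness, Hölder continuity of order $m$, and single-valuedness of $\mathcal F$. For $m\ge2$ they force $F$ to be a constant singleton (Remark 2.1), and for $m=1$ they are not sufficient (Example 2.1). The recent work of Bao and Cao [6] on first- and second-order Dini derivatives uses recession conditions instead of compactness. Their condition $(A_5)$ excludes every nonzero critical direction, and $(A_6)$ is its second-order counterpart. In scalar programming, critical directions are usually controlled by second-order sufficient or growth conditions [13, 14]. We know of no necessary and sufficient condition for (1) in terms of the data appearing in it.

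We give such a condition for $m\ge2$, a solid ordering cone, and $C^1$ problems with regular cone constraints, under the compactness and uniqueness assumption (S) of Section 3. Critical directions are allowed, and the objective need not have growth of any finite order. The decision variables may carry weights, so the lower-order derivatives of the objective need not vanish as they do in [12].

The deciding object is a cone $\Gamma$ defined by the signs of the multipliers at the critical directions. For $u\in\Gamma$, the derivatives of all three perturbation maps lie between the minimal and the weakly minimal points of $A(u)$. Conversely, a single problem with the same leading terms has empty adjacent derivatives at every nonzero $u\notin\operatorname{cl}\Gamma$. Theorems 4.1 and 4.2 state the resulting equivalences. They do not contain the results of [6], which concern different derivatives and allow several decisions with the same value.

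Several ideas are borrowed. Asking which leading terms suffice, and proving necessity by perturbations on shrinking disjoint sets, follows the theory of sufficient jets [15, 16]. The inequality defining $\Gamma$ is Gollan's regularity condition [17], applied here in the reversed direction to an auxiliary system. It is also related to the multiplier bounds of Gauvin and Tolle [18]. The penalization in Proposition 4.1 is Ekeland's device [19]. Section 3 adapts standard stability arguments for efficient sets [1, 20], and the tilting in Proposition 4.3 goes back to Henig's dilating cones [21].

Section 2 collects definitions and tools. Section 3 treats general constraint maps. Section 4 contains the multiplier criterion, its converse, and examples.

## 2 Preliminaries

All spaces are Euclidean, $d(y,M)$ is the distance from $y$ to $M$, and $M^\circ$ is the negative polar of a cone $M$. The norm $\|\cdot\|_{C^k}$ is the largest supremum norm of a partial derivative of order at most $k$. The notation $t_n\downarrow0$ means $t_n>0$ and $t_n\to0$.

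Let $K\ne\{0\}$ be a pointed closed convex cone in $\mathbb R^q$, and fix a linear functional $\ell$ that is positive on $K\setminus\{0\}$. Efficiency is understood globally. For $y\in M\subseteq\mathbb R^q$:

- (i) $y\in\operatorname{Min}_KM$ iff $(M-y)\cap(-K)=\{0\}$;
- (ii) $y\in\operatorname{WMin}_KM$ iff $(M-y)\cap(-\operatorname{int}K)=\emptyset$;
- (iii) $y\in\operatorname{PrMin}_KM$ iff $(M-y)\cap(-K')=\{0\}$ for some convex cone $K'\ne\mathbb R^q$ with $K\setminus\{0\}\subseteq\operatorname{int}K'$.

We study the problem

$$\operatorname{Min}_K f(x,u)\quad\text{subject to }x\in X(u),$$

where $f:\mathbb R^l\times\mathbb R^p\to\mathbb R^q$ and $X:\mathbb R^p\rightrightarrows\mathbb R^l$. Put $F(u):=f(X(u),u)$ and

$$\mathcal P(u):=\operatorname{PrMin}_KF(u)\ \subseteq\ \mathcal F(u):=\operatorname{Min}_KF(u)\ \subseteq\ \mathcal W(u):=\operatorname{WMin}_KF(u).$$

After translations, the reference parameter, decision, and value are all $0$. The base point is therefore omitted from the notation.

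**Definition 2.1** (see [8, 9, 12]) Let $m\ge1$ be an integer, $H:\mathbb R^p\rightrightarrows\mathbb R^q$, and $H_t(u):=t^{-m}H(tu)$. The $m$th-order contingent-type, adjacent, and lower Studniarski derivatives of $H$ are

$$\begin{aligned}
D^mH(u)&:=\{v\mid \exists t_n\downarrow0,\ \exists(u_n,v_n)\to(u,v):\ v_n\in H_{t_n}(u_n)\},\\
D^{bm}H(u)&:=\{v\mid \forall t_n\downarrow0,\ \exists(u_n,v_n)\to(u,v):\ v_n\in H_{t_n}(u_n)\},\\
D^{lm}H(u)&:=\{v\mid \forall t_n\downarrow0,\ \forall u_n\to u,\ \exists v_n\to v:\ v_n\in H_{t_n}(u_n)\},
\end{aligned}$$

where the memberships are required for large $n$.

Thus $D^{lm}H(u)\subseteq D^{bm}H(u)\subseteq D^mH(u)$. These sets do not change if the values of $H$ are replaced by their closures. The graph of $D^{bm}H$ is an inner limit of sets, so it is closed.

**Remark 2.1** Theorems 4.1–4.3 of [12] share two hypotheses. The first is directional compactness: if $t_n\downarrow0$ and $\{u_n\}$ converges, then every sequence $v_n\in F_{t_n}(u_n)$ has a convergent subsequence. The second is that $F(u')\subseteq F(u)+L\|u'-u\|^m\mathbb B$ for $u,u'$ near $0$, where $\mathbb B$ is the closed unit ball.

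The first, with $u_n=0$, gives $F(0)=\{0\}$. Dividing $[0,u]$ into $k$ equal segments, the second then gives $F(u)\subseteq Lk^{1-m}\|u\|^m\mathbb B$ for all $k$. It also gives $F(u)\neq\emptyset$. Hence $F\equiv\{0\}$ near $0$ when $m\ge2$.

For $m=1$, those hypotheses must be supplemented by a differentiability assumption on $X$.

**Example 2.1** Let $l=p=q=m=1$, $K=\mathbb R_+$, $f(x,u)=x$, $X(0)=\{0\}$, and

$$X(u)=\bigl[-|u|(2+\sin\ln|u|),\,0\bigr]\quad(u\ne0).$$

Then $F=X$ is Lipschitz and directionally compact, $\mathcal F$ is single-valued, and $F(u)\subseteq\mathcal F(u)+K$. So all hypotheses of [12, Theorem 4.1] hold. Since $\sin\ln t_n$ can converge to any point of $[-1,1]$, we have $D^{b1}F(1)=[-1,0]$ and $D^{b1}\mathcal F(1)=\emptyset$. Thus (1) fails.

The next two lemmas are classical.

**Lemma 2.1** (see [20, 21]) *If $M\subseteq\mathbb R^q$ is compact, then $M\subseteq\operatorname{Min}_KM+K$ and $\operatorname{Min}_KM\subseteq\operatorname{cl}\operatorname{PrMin}_KM$.*

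*Proof* For $y\in M$, any minimizer of $\ell$ on $M\cap(y-K)$ is a minimal point of $M$. This proves the first inclusion.

For $j>\|\ell\|$, let $K_j$ be the cone generated by $\{k\in K\mid\ell(k)=1\}+j^{-1}\mathbb B$. These cones are closed, convex, and pointed. They decrease to $K$, and their interiors contain $K\setminus\{0\}$. Given $y\in\operatorname{Min}_KM$, choose $y_j\in(y-K_j)\cap\operatorname{Min}_{K_j}M$. Each $y_j$ is properly minimal, and all cluster points of $\{y_j\}$ lie in $M\cap(y-K)=\{y\}$. □

**Lemma 2.2** (Robinson [22]; see [14, Theorem 2.87]) *Let $\Pi$ be a metric space and $C\subseteq\mathbb R^r$ a closed convex cone. Let $\gamma:\mathbb R^l\times\Pi\to\mathbb R^r$ and $\nabla_x\gamma$ be continuous. Suppose that $\gamma(\bar x,\bar\pi)\in C$ and that $\nabla_x\gamma(\bar x,\bar\pi)^\top\mu\ne0$ for all $\mu\in C^\circ\setminus\{0\}$. Then there is $L$ such that, for all $(x,\pi)$ near $(\bar x,\bar\pi)$,*

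$$d\bigl(x,\{x'\mid\gamma(x',\pi)\in C\}\bigr)\le L\,d(\gamma(x,\pi),C).$$

## 3 Higher-order adjacent derivatives for general constraint maps

Fix weights $w_1,\dots,w_l\in(0,m]$. For $t>0$ put

$$\delta_tx:=(t^{w_1}x_1,\dots,t^{w_l}x_l),\qquad [x]:=\max_i|x_i|^{1/w_i},$$

$$f_t(x,u):=t^{-m}f(\delta_tx,tu),\qquad X_t(u):=\delta_{1/t}X(tu).$$

Then $[\delta_tx]=t[x]$ and $F_t(u)=f_t(X_t(u),u)$. We use three conditions.

- **(S)** The map $f$ is continuous, $\operatorname{gr}X$ is closed, and $X(u)$ lies in a fixed compact set for $u$ near $0$. Moreover, $f(0,0)=0$ and $\{x\in X(0)\mid f(x,0)\in-K\}=\{0\}$.
- **(D$_u$)** As $t\downarrow0$, $f_t$ converges to a map $P$ uniformly on compact sets. There is a set $T(u)$ such that $X_{t_n}(u_n)\to T(u)$ in the Painlevé–Kuratowski sense whenever $t_n\downarrow0$ and $u_n\to u$.
- **(B$_u$)** If $t_n\downarrow0$, $u_n\to u$, $\xi_n\in X_{t_n}(u_n)$, and $d(f_{t_n}(\xi_n,u_n),-K)$ is bounded, then $\{\xi_n\}$ is bounded.

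The last part of (S) says that $0$ is an efficient value attained only at $x=0$. For unit weights, (D$_u$) holds when $X$ is semi-differentiable and $f(z)=P(z)+o(\|z\|^m)$ for a form $P$ of degree $m$. This expansion is the $m$th-order Fréchet differentiability of [12]. Under (D$_u$), we define $A(u)$ as in (1).

**Proposition 3.1** *Assume (S), (D$_u$), and (B$_u$).*

- (i) *$D^{lm}F(u)=D^{bm}F(u)=D^mF(u)=A(u)$, and $A(u)\subseteq\operatorname{Min}_KA(u)+K$.*
- (ii) *For $H=\mathcal P,\mathcal F,\mathcal W$,*
$$\operatorname{Min}_KA(u)\subseteq D^{lm}H(u)\subseteq D^{bm}H(u)\subseteq D^mH(u)\subseteq\operatorname{WMin}_KA(u). \tag{2}$$
- (iii) *If $\mathcal F$ or $\mathcal P$ is single-valued near $0$, then $D^{bm}\mathcal F(u)=D^{bm}\mathcal P(u)=\operatorname{Min}_KA(u)=\operatorname{PrMin}_KA(u)$.*
- (iv) *If $F(\cdot)\subseteq\mathcal W(\cdot)+\tilde K$ near $0$ for a closed convex cone $\tilde K\subseteq\operatorname{int}K\cup\{0\}$, then $D^{bm}\mathcal W(u)=\operatorname{WMin}_KA(u)$.*

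*Proof* Let $t_n\downarrow0$ and $u_n\to u$ be arbitrary. Conditions (D$_u$) and (B$_u$) give two facts.

- (a) Every point of $A(u)$ is the limit of a sequence $v_n\in F_{t_n}(u_n)$.
- (b) If $v_n\in F_{t_n}(u_n)$ and $d(v_n,-K)$ is bounded, then $\{v_n\}$ is bounded and its cluster points lie in $A(u)$.

(i) The equalities follow from (a) and (b). Let $v\in A(u)$, and let $\{\zeta_k\}$ be a sequence in the closed set $\{\zeta\in T(u)\mid P(\zeta,u)\in v-K\}$. By (D$_u$), there are increasing indices $n_k$ and points $\xi_k\in X_{t_{n_k}}(u_{n_k})$ with

$$\|\xi_k-\zeta_k\|\le1,\qquad\|f_{t_{n_k}}(\xi_k,u_{n_k})-P(\zeta_k,u)\|\le1.$$

By (B$_u$), $\{\zeta_k\}$ is bounded. Hence $A(u)\cap(v-K)$ is compact. It has a minimal point, and this point is minimal in $A(u)$.

(ii) Let $v\in\operatorname{Min}_KA(u)$, and take $v_n\to v$ as in (a). For large $n$ the set $F_{t_n}(u_n)$ is compact, so Lemma 2.1 gives $v_n'\in\mathcal F_{t_n}(u_n)\cap(v_n-K)$. By (b), $\{v_n'\}$ is bounded with cluster points in $A(u)\cap(v-K)=\{v\}$. Thus $v\in D^{lm}\mathcal F(u)$, and this set equals $D^{lm}\mathcal P(u)$ by Lemma 2.1.

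Next let $v_n\in\mathcal W_{t_n}(u_n)$ converge to $v$. Then $v\in A(u)$ by (b). If $v-v'\in\operatorname{int}K$ for some $v'\in A(u)$, then (a) gives $v_n'\in F_{t_n}(u_n)$ with $v_n-v_n'\in\operatorname{int}K$ for large $n$, which is impossible. So $D^m\mathcal W(u)\subseteq\operatorname{WMin}_KA(u)$, and (2) follows.

(iii) By Lemma 2.1, $\mathcal P=\mathcal F$ near $0$. If $A(u)=\emptyset$, all four sets are empty. Otherwise take $v\in\operatorname{Min}_KA(u)$. By (2), the only point of $\mathcal F_{t_n}(u_n)$ tends to $v$, so $D^{bm}\mathcal F(u)=\operatorname{Min}_KA(u)=\{v\}$. By (i), $A(u)\subseteq v+K$, and hence $v$ is properly minimal.

(iv) Repeat the first argument of (ii) with $v\in\operatorname{WMin}_KA(u)$ and $v_n'\in\mathcal W_{t_n}(u_n)\cap(v_n-\tilde K)$. □

The main difficulty is to verify (B$_u$). We begin by describing how it can fail.

**Lemma 3.1** *If (S) holds and (B$_u$) fails, then there are $s_n\downarrow0$, $\theta_n\downarrow0$, $u_n\to u$, and $h_n\to h$ with $[h]=1$ such that*

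$$h_n\in X_{s_n}(\theta_nu_n),\qquad d\bigl(f_{s_n}(h_n,\theta_nu_n),-K\bigr)=O(\theta_n^m). \tag{3}$$

*Proof* Take sequences violating (B$_u$) with $0<[\xi_n]\to\infty$, and put $x_n:=\delta_{t_n}\xi_n\in X(t_nu_n)$. Then $d(f(x_n,t_nu_n),-K)=O(t_n^m)$, so (S) gives $x_n\to0$. Set $s_n:=[x_n]$, $\theta_n:=t_n/s_n=1/[\xi_n]$, and $h_n:=\delta_{1/s_n}x_n$. Then $[h_n]=1$ and $f_{s_n}(h_n,\theta_nu_n)=\theta_n^mf_{t_n}(\xi_n,u_n)$. Pass to a subsequence along which $h_n$ converges. □

Let $T_0$ be the set of limits of sequences $h_n\in X_{t_n}(u_n)$ with $t_n\downarrow0$ and $u_n\to0$.

**Corollary 3.1** *Let $m\ge1$, and assume (S) and (D$_u$). If $P(h,0)\notin-K$ for every $h\in T_0\setminus\{0\}$, then all conclusions of Proposition 3.1 hold.*

*Proof* If (B$_u$) failed, (3) would give $h\in T_0\setminus\{0\}$ with $P(h,0)\in-K$. □

For unit weights, the directional compactness of $X$ assumed in [12] implies $X(u)\subseteq L\|u\|\mathbb B$ near $0$, and so $X(0)=T_0=\{0\}$. Thus, for continuous $f$ and semi-differentiable $X$ with closed graph, Corollary 3.1 gives the conclusions of [12, Theorems 4.1–4.3] without the two hypotheses of Remark 2.1. Its assumption is the $m$th-order analogue of $(A_5)$ in [6]. The next section removes that assumption for regular cone constraints and $m\ge2$.

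## 4 Higher-order adjacent derivatives for cone constraints

From now on $m\ge2$. Let $C\subseteq\mathbb R^r$ be a closed convex cone, where $r=0$ is allowed. Let $\Delta_t:=\operatorname{diag}(t^{d_1},\dots,t^{d_r})$ with $d_j>0$, and assume that $\Delta_tC=C$ for all $t>0$. This is automatic if all $d_j$ are equal, or if $C$ describes scalar equalities and inequalities.

**Definition 4.1** A *model* is a polynomial map $\Phi=(P,G):\mathbb R^l\times\mathbb R^p\to\mathbb R^q\times\mathbb R^r$ that satisfies

$$P(\delta_tx,tu)=t^mP(x,u),\qquad G(\delta_tx,tu)=\Delta_tG(x,u)\qquad(t>0)$$

and Robinson's condition

$$\nabla_xG(0,0)^\top\mu\ne0\quad\text{for all }\mu\in C^\circ\setminus\{0\}. \tag{4}$$

A *realization* of $\Phi$ is a problem with objective $f$ and constraint map $X(u)=\{x\in\Omega\mid g(x,u)\in C\}$ such that:

- (i) $f$ and $g$ are $C^1$, $\Omega$ is a compact neighborhood of $0$, and (S) holds;
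- (ii) with $g_t(x,u):=\Delta_{1/t}g(\delta_tx,tu)$, one has $(f_t,g_t)\to\Phi$ in $C^1$ on compact sets as $t\downarrow0$.

The model is *realizable* if it has a realization. We put $T(u):=\{x\mid G(x,u)\in C\}$ and $A(u):=P(T(u),u)$.

If all $w_i$ and $d_j$ equal $1$, condition (ii) says that $f$ and $g$ vanish at the origin, $G=\nabla g(0,0)$, and $\nabla f(z)=\nabla P(z)+o(\|z\|^{m-1})$. The last relation holds for every $C^m$ map with $f(z)=P(z)+o(\|z\|^m)$. In this case $A(u)$ is exactly the set used in [12].

**Lemma 4.1** *Let $\Phi$ be a model.*

- (i) *Condition (4) holds with any $(x,u)$ in place of $(0,0)$, and $T(u)\ne\emptyset$ for all $u$.*
- (ii) *Every realization satisfies (D$_u$), with these $P$ and $T(u)$, for all $u$.*
- (iii) *If $\Phi$ is realizable, then*
$$P(x,0)\notin-\operatorname{int}K\quad\text{for all }x\in T(0). \tag{5}$$

*Proof* (i) We have $\nabla_xG(\delta_tx,tu)\delta_t=\Delta_t\nabla_xG(x,u)$. Suppose that $\nabla_xG(x,u)^\top\mu=0$ with $\mu\in C^\circ\setminus\{0\}$. Then $\mu_t:=\Delta_{1/t}\mu\in C^\circ\setminus\{0\}$ satisfies $\nabla_xG(\delta_tx,tu)^\top\mu_t=0$. A cluster point of $\mu_t/\|\mu_t\|$ as $t\downarrow0$ contradicts (4). Lemma 2.2 gives $T(u)\ne\emptyset$ for small $u$, and $T(tu)=\delta_tT(u)$ extends this to all $u$.

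(ii) We have $X_t(u)=\{x\in\delta_{1/t}\Omega\mid g_t(x,u)\in C\}$, and $\delta_{1/t}\Omega$ contains any given bounded set for small $t$. The outer limit lies in $T(u)$ because $C$ is closed. For the inner limit, apply Lemma 2.2 at a point of $T(u)$ to $g_t(x,u')$, with parameter $(t,u')\in[0,1]\times\mathbb R^p$ and $g_0:=G$.

(iii) If $x$ violates (5), then (ii) gives $x_n\in X_{1/n}(0)$ with $x_n\to x$. Hence $f(\delta_{1/n}x_n,0)\in-\operatorname{int}K$ for large $n$, contrary to (S). □

### 4.1 Sufficiency of the multiplier condition

Put $E:=(-K)\times C$.

**Definition 4.2** A vector $h$ is a *critical direction* of $\Phi$ if $[h]=1$ and $\Phi(h,0)\in E$. A *critical pair* $(h,\nu)$ consists of a critical direction and a unit vector $\nu=(\lambda,\mu)\in E^\circ$ with

$$\langle\nu,\Phi(h,0)\rangle=0,\qquad\nabla_x\Phi(h,0)^\top\nu=0.$$

We define

$$\Gamma:=\{u\in\mathbb R^p\mid\langle\nu,\nabla_u\Phi(h,0)u\rangle>0\text{ for every critical pair }(h,\nu)\}.$$

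The critical pairs form a compact set, so $\Gamma$ is an open convex cone, possibly empty. If there is no critical pair, then $\Gamma=\mathbb R^p$. Otherwise the complement of $\Gamma$ contains a closed half-space. By Lemma 4.1(i), every critical pair has $\lambda\ne0$.

**Proposition 4.1** *If $u\in\Gamma$, then every realization satisfies (B$_u$).*

*Proof* Suppose not. Take the sequences of Lemma 3.1, and put $\Phi_n:=(f_{s_n},g_{s_n})$. Since $m\ge2$, (3) gives

$$d\bigl(\Phi_n(h_n,\theta_nu_n),E\bigr)=o(\theta_n). \tag{6}$$

In particular, $h$ is a critical direction.

Let $B$ be a closed ball of positive radius centered at $h$ with $0\notin B$, and set $\varphi_n(x):=d(\Phi_n(x,0),E)$. For large $n$ we have $\delta_{s_n}B\subseteq\Omega$, so (S) implies $\varphi_n>0$ on $B$. The maps $\Phi_n$ are uniformly Lipschitz on bounded sets, so (6) gives $\varphi_n(h_n)=O(\theta_n)$.

Fix $\varepsilon>0$, and let $k_n$ minimize $\varphi_n(x)+\varepsilon\|x-h_n\|$ on $B$. Comparison with $h_n$ shows that $\varphi_n(k_n)$ and $\|k_n-h_n\|$ are $O(\theta_n)$. Thus $k_n$ is interior to $B$ for large $n$.

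The function $d(\cdot,E)$ is differentiable outside the closed convex cone $E$. Its gradient at $\Phi_n(k_n,0)$ is a unit vector $\nu_n\in E^\circ$ with $\langle\nu_n,\Phi_n(k_n,0)\rangle=\varphi_n(k_n)$. The optimality of $k_n$ yields

$$\|\nabla_x\Phi_n(k_n,0)^\top\nu_n\|\le\varepsilon,\qquad\langle\nu_n,\nabla_x\Phi_n(k_n,0)(h_n-k_n)\rangle=\varepsilon\|h_n-k_n\|. \tag{7}$$

The segment from $(k_n,0)$ to $(h_n,\theta_nu_n)$ has length $O(\theta_n)$, and $\nabla\Phi_n$ tends to $\nabla\Phi(h,0)$ uniformly on it. Hence

$$\Phi_n(h_n,\theta_nu_n)=\Phi_n(k_n,0)+\nabla_x\Phi_n(k_n,0)(h_n-k_n)+\theta_n\nabla_u\Phi(h,0)u+o(\theta_n).$$

Take the inner product with $\nu_n$. Since $\langle\nu_n,y\rangle\le d(y,E)$ for all $y$, the left side is at most $o(\theta_n)$ by (6). The first two terms on the right become nonnegative. Therefore

$$\limsup_{n}\,\langle\nu_n,\nabla_u\Phi(h,0)u\rangle\le0.$$

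Together with (7), this shows that a cluster point $\nu^\varepsilon$ of $\{\nu_n\}$ is a unit vector of $E^\circ$ with

$$\langle\nu^\varepsilon,\Phi(h,0)\rangle=0,\qquad\|\nabla_x\Phi(h,0)^\top\nu^\varepsilon\|\le\varepsilon,\qquad\langle\nu^\varepsilon,\nabla_u\Phi(h,0)u\rangle\le0.$$

Let $\nu$ be a cluster point of $\nu^\varepsilon$ as $\varepsilon\downarrow0$. Then $(h,\nu)$ is a critical pair with $\langle\nu,\nabla_u\Phi(h,0)u\rangle\le0$, contrary to $u\in\Gamma$. □

### 4.2 Necessity of the conditions

In this subsection $\operatorname{int}K\ne\emptyset$ and $\Phi$ is realizable. Fix $e\in\operatorname{int}K$, and put

$$\bar e:=(e,0)\in\mathbb R^q\times\mathbb R^r,\qquad N:=\{(x,u)\mid\tfrac12<[x]<2,\ \|u\|<1\}.$$

The constructions below produce smoother data when every critical pair satisfies

$$\langle\nu,\nabla^2_{xx}\Phi(h,0)(z,z)\rangle\ge0\quad\text{whenever }\nabla_x\Phi(h,0)z\in T_E(\Phi(h,0)), \tag{8}$$

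where $T_E$ denotes the tangent cone. Condition (8) is assumed only where stated.

The first step is a small perturbation that preserves (5) but produces a decrease of first order in the parameter.

**Lemma 4.2** *Let $a\notin\Gamma$, $a\ne0$, and $\alpha>0$. There are $\varepsilon>0$, an open neighborhood $V$ of $a$, and $C^\infty$ maps $\Psi_\theta=(\Psi'_\theta,\Psi''_\theta)$ into $\mathbb R^q\times\mathbb R^r$, compactly supported in $N$, such that for all sufficiently small $\theta>0$:*

- (i) *$\|\Psi'_\theta\|_{C^1}\le\alpha$, and $\|\Psi''_\theta\|_{C^k}=O(\theta)$ for each $k$;*
- (ii) *$(\Phi+\Psi_\theta)(x,0)+c\bar e\notin E$ for all $x$ and all $c>0$;*
- (iii) *for each $u\in V$ there is $x$ with $(x,\theta u)\in N$ and $(\Phi+\Psi_\theta)(x,\theta u)+\frac12\varepsilon\theta\bar e\in E$.*

*Under (8), the $C^1$ norm in (i) may be replaced by the $C^m$ norm.*

*Proof* Choose a critical pair $(h,\nu)$ such that $b=(b',b''):=\nabla_u\Phi(h,0)a$ satisfies $\langle\nu,b\rangle\le0$. Since $\lambda\ne0$, we have $\langle\nu,\bar e\rangle>0$. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, compactly supported in $N$ and equal to $1$ near $(h,0)$. Define

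$$\Psi_\theta(x,u):=\chi(x,u)\left\{-\theta b+\varepsilon\left(\beta_\theta(x-h)-\frac{2\langle a,u\rangle}{\|a\|^2}\right)\bar e\right\},$$

where $\beta_\theta(y):=(\|y\|^2+\theta^2)^{1/2}$. Under (8), use $\beta_\theta(y):=\|y\|^2+\theta$ instead. In both cases $\beta_\theta\ge\theta$.

(i) For $\theta\le1$ we have $\|\Psi_\theta'\|_{C^1}\le L(\theta+\varepsilon)$, with $L$ independent of $\theta$ and $\varepsilon$. For the second choice of $\beta_\theta$, such a bound holds in $C^m$. Fix $\varepsilon:=\alpha/(2L)$. The assertion on $\Psi_\theta''=-\theta\chi b''$ is immediate.

(ii) Suppose that $(\Phi+\Psi_{\theta_n})(x_n,0)+c_n\bar e\in E$ with $\theta_n\downarrow0$ and $c_n>0$. Write $\chi_n:=\chi(x_n,0)$ and $\beta_n:=\beta_{\theta_n}(x_n-h)$. Then

$$\Phi(x_n,0)-\chi_n\theta_nb+(\varepsilon\chi_n\beta_n+c_n)\bar e\in E. \tag{9}$$

By (5), $\chi_n>0$. Thus $\{x_n\}$ is bounded, and we may assume that it converges.

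By (9), $d(G(x_n,0),C)=O(\chi_n\theta_n)$. Lemmas 2.2 and 4.1(i) give $x_n'\in T(0)$ with $\|x_n'-x_n\|=O(\chi_n\theta_n)$. Consequently,

$$P(x_n',0)\in-K-(\varepsilon\chi_n\beta_n+c_n)e+O(\chi_n\theta_n).$$

Since $e\in\operatorname{int}K$, (5) forces $\varepsilon\chi_n\beta_n+c_n=O(\chi_n\theta_n)$. So $\beta_n=O(\theta_n)$. It follows that $x_n\to h$ and that $\chi_n=1$ for large $n$. Applying $\nu\in E^\circ$ to (9), we obtain

$$\langle\nu,\Phi(x_n,0)\rangle\le-\varepsilon\theta_n\langle\nu,\bar e\rangle. \tag{10}$$

The function $\langle\nu,\Phi(\cdot,0)\rangle$ and its gradient vanish at $h$. For the first choice of $\beta_\theta$ we have $\|x_n-h\|=O(\theta_n)$. The left side of (10) is then $O(\theta_n^2)$, a contradiction.

For the second choice, we may assume that $(x_n-h)/\sqrt{\theta_n}\to z$. By (9), $d(\Phi(x_n,0),E)=O(\theta_n)$, so $\nabla_x\Phi(h,0)z\in T_E(\Phi(h,0))$. Dividing (10) by $\theta_n$ and passing to the limit gives $\langle\nu,\nabla^2_{xx}\Phi(h,0)(z,z)\rangle<0$, contrary to (8).

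(iii) Put $\kappa:=\|u-a\|+\theta$. The following estimates are uniform for small $\kappa$. First,

$$\Phi(h,\theta u)-\theta b=\Phi(h,0)+O(\theta\kappa).$$

Apply Lemma 2.2 to $G(x,\theta u)-\theta b''$ at $x=h$, with parameter $(\theta,u)$ near $(0,a)$. It gives $x=h+O(\theta\kappa)$ with $G(x,\theta u)-\theta b''\in C$. At this point $\chi(x,\theta u)=1$ and $\beta_\theta(x-h)=\theta+O(\theta\kappa)$. Therefore

$$(P+\Psi_\theta')(x,\theta u)+\tfrac12\varepsilon\theta e=P(h,0)-\theta\bigl(\tfrac12\varepsilon e+O(\kappa)\bigr).$$

The right side belongs to $-K$ when $\kappa$ is small enough. This determines $V$ and the range of $\theta$. □

We also use a standard fact: every closed set $Z$ is the zero set of a $C^\infty$ function $\rho_Z\ge0$ whose derivatives all vanish on $Z$. If a $C^\infty$ map vanishes to infinite order at the origin, then its rescalings as in Definition 4.1 tend to $0$ in $C^1$ on compact sets.

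**Proposition 4.2** *If $\Gamma\ne\mathbb R^p$, there is a realization, with $g$ of class $C^\infty$, such that*

$$D^{lm}\mathcal W(u)=\emptyset\ \text{ for all }u\notin\Gamma,\qquad D^{bm}\mathcal W(u)=\emptyset\ \text{ for all }u\notin\operatorname{cl}\Gamma\cup\{0\}.$$

*If all $w_i=1$ and (8) holds, then $f$ can be taken of class $C^m$.*

*Proof* *Step 1: construction.* For $n\ge1$, the set

$$Q_n:=\{u\notin\Gamma\mid1/n\le\|u\|\le n\}$$

is nonempty and compact. Apply Lemma 4.2 with $\alpha=1/n$ at every point of $Q_n$, and select a finite subcover $\{V_j\}_{j\in J_n}$, with constants $\varepsilon_j$. We let $J_1,J_2,\dots$ be consecutive blocks of positive integers, so that $j\ge n$ for $j\in J_n$.

Put $s_j:=4^{-j}$. For $j\in J_n$, let $\Psi_j$ be the corresponding map of Lemma 4.2 with $\theta=\theta_j:=t_n/s_j$, where $t_n$ is chosen below. Define

$$R_j'(x,u):=s_j^m\Psi_j'(\delta_{1/s_j}x,u/s_j),\qquad R_j''(x,u):=\Delta_{s_j}\Psi_j''(\delta_{1/s_j}x,u/s_j).$$

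Choose decreasing numbers $t_n\in(0,n^{-2}]$ so small that, for all $j\in J_n$, Lemma 4.2 applies to $\theta_j$ and

$$\|R_j''\|_{C^j}\le2^{-j},\qquad\tfrac12\varepsilon_js_j^{m-1}t_n\ge nt_n^m. \tag{11}$$

This is possible because $J_n$ is finite and $m\ge2$. The maps $(R_j',R_j'')$ are supported in the pairwise disjoint shells $s_j/2<[x]<2s_j$.

The set

$$Z:=\{(0,0)\}\cup\bigcup_n\bigl(\{x\mid[x]\le2\cdot4^{-n}\}\times t_nQ_n\bigr)$$

is closed and meets $\{u=0\}$ only at the origin. Put

$$f:=P+\sum_jR_j'+\rho_Ze,\qquad g:=G+\sum_jR_j'',\qquad\Omega:=\{x\mid[x]\le1\}.$$

*Step 2: this is a realization.* By (11), $g-G$ is $C^\infty$ and vanishes to infinite order at the origin. Since $w_i\le m$, we have $\|R_j'\|_{C^1}\le\|\Psi_j'\|_{C^1}\to0$. The supports are disjoint, so $\sum_jR_j'$ converges in $C^1$. For unit weights and under (8), the same argument works in $C^m$.

With $\tau:=s_j/t$, the rescaled $j$th term of $f$ is

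$$t^{-m}R_j'(\delta_tx,tu)=\tau^m\Psi_j'(\delta_{1/\tau}x,u/\tau).$$

On a set $\{[x]\le M\}$ with $M\ge1$, it vanishes unless $\tau\le2M$. In that case its $C^1$ norm is at most $(2M)^m\|\Psi_j'\|_{C^1}$. The indices with $s_j\le2Mt$ tend to infinity as $t\downarrow0$. This proves condition (ii) of Definition 4.1.

Suppose that $x\ne0$ and $(f,g)(x,0)\in E$. Note that $\rho_Z(x,0)>0$. If $x$ lies in no shell, this contradicts (5). If $x$ lies in the $j$th shell, rescaling gives

$$(\Phi+\Psi_j)(\delta_{1/s_j}x,0)+s_j^{-m}\rho_Z(x,0)\bar e\in E,$$

contrary to Lemma 4.2(ii). Hence (S) holds.

*Step 3: the derivatives are empty.* Let $u\in Q_n$. Choose $j\in J_n$ with $u\in V_j$, and take $x$ from Lemma 4.2(iii). Then $\delta_{s_j}x\in X(t_nu)$ and $(\delta_{s_j}x,t_nu)\in Z$. Thus

$$f(\delta_{s_j}x,t_nu)=s_j^m(P+\Psi_j')(x,\theta_ju)\in-\tfrac12\varepsilon_js_j^{m-1}t_ne-K.$$

By (11), $F_{t_n}(u)$ meets $-ne-K$ for every $u\in Q_n$.

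A bounded sequence $\{v_n\}$ satisfies $v_n+ne\in\operatorname{int}K$ for large $n$. So if $u_n\in Q_n$ for large $n$, no sequence $v_n\in\mathcal W_{t_n}(u_n)$ is bounded. Every $u\notin\Gamma$ is the limit of such a sequence $\{u_n\}$; for $u=0$ take $u_n=a/n$ with $a\in Q_1$. If $u\notin\operatorname{cl}\Gamma\cup\{0\}$, then every sequence $u_n\to u$ is of this kind. Both assertions follow. □

It remains to consider weakly minimal points of $A(u)$ that are not minimal. Put

$$\overline M(u):=\{v\mid\exists(u_n,v_n)\to(u,v):\ v_n\in\operatorname{Min}_KA(u_n)\}.$$

**Proposition 4.3** *There are two realizations with $C^\infty$ data such that, for all $u\in\Gamma\setminus\{0\}$, the first satisfies $D^{bm}\mathcal F(u)=D^{bm}\mathcal P(u)=\operatorname{WMin}_KA(u)$ and the second satisfies $D^{bm}\mathcal W(u)\subseteq\overline M(u)$.*

*Proof* For $c\ge0$ put $\Lambda_cy:=y+c\,\ell(y)e$. This linear map is invertible, and $\Lambda_c(K\setminus\{0\})\subseteq\operatorname{int}K$ for $c>0$. Let $Z:=\{(x,u)\mid[x]^2\le\|u\|\}$, $g:=G$, $\Omega:=\{x\mid[x]\le1\}$, and

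$$f^\pm(x,u):=\Lambda_{\|u\|^2}^{\pm1}P(x,u)+\rho_Z(x,u)e.$$

By (5), both choices define realizations. If $\xi\in T(u')$, $t[\xi]\le1$, and $t[\xi]^2\le\|u'\|$, then

$$\xi\in X_t(u')\quad\text{and}\quad f_t^\pm(\xi,u')=\Lambda_{t^2\|u'\|^2}^{\pm1}P(\xi,u'). \tag{12}$$

Fix $u\in\Gamma\setminus\{0\}$. Then (12) applies for bounded $\xi\in T(u')$, small $t$, and $u'$ near $u$. Also, (B$_u$) holds by Proposition 4.1.

Consider $f^-$. Let $v=P(\xi,u)\in\operatorname{WMin}_KA(u)$ with $\xi\in T(u)$, and put $v_t:=f_t^-(\xi,u)$, so that $v_t\to v$. Suppose that $v_{t_n}\notin\mathcal F_{t_n}(u)$ for some $t_n\downarrow0$. For large $n$ there is then $\zeta_n\in X_{t_n}(u)\subseteq T(u)$ with $v_{t_n}-f^-_{t_n}(\zeta_n,u)\in K\setminus\{0\}$. By (B$_u$), $\{\zeta_n\}$ is bounded. Now (12) gives $v-P(\zeta_n,u)\in\operatorname{int}K$ for large $n$, a contradiction. So $v\in D^{bm}\mathcal F(u)$. Lemma 2.1 and (2) complete the first assertion.

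Consider $f^+$. Let $v_n=f^+_{t_n}(\xi_n,u_n)\in\mathcal W_{t_n}(u_n)$ converge to $v$, where $t_n\downarrow0$, $u_n\to u$, and $\xi_n\in X_{t_n}(u_n)$. By (B$_u$), $\{\xi_n\}$ is bounded, so $y_n:=P(\xi_n,u_n)\to v$. It suffices to show that $y_n\in\operatorname{Min}_KA(u_n)$ for large $n$.

Otherwise, along a subsequence, there are $\zeta_n\in T(u_n)$ with $y_n-P(\zeta_n,u_n)\in K\setminus\{0\}$. Choose $\tau_n\downarrow0$ so that (12) applies to $(\tau_n,\zeta_n,u_n)$. Then $f^+_{\tau_n}(\zeta_n,u_n)\in\Lambda_{\tau_n^2\|u_n\|^2}y_n-K$, and (B$_u$) shows that $\{\zeta_n\}$ is bounded. So (12) also applies to $(t_n,\zeta_n,u_n)$ for large $n$. It gives $v_n-f^+_{t_n}(\zeta_n,u_n)\in\operatorname{int}K$, contrary to the weak minimality of $v_n$. □

### 4.3 Exact criteria

**Theorem 4.1** *Let $m\ge2$, $\operatorname{int}K\ne\emptyset$, and let $\Phi$ be a realizable model. For $u\in\mathbb R^p$ the following are equivalent:*

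- (i) *$u\in\Gamma$;*
- (ii) *every realization satisfies (B$_u$);*
- (iii) *$\operatorname{Min}_KA(u)\ne\emptyset$, and every realization satisfies $D^{bm}F(u)=A(u)$ and the inclusions (2);*
- (iv) *$D^{lm}\mathcal W(u)\ne\emptyset$ for every realization.*

*If $u\notin\operatorname{bd}\Gamma\cup\{0\}$, then $D^{lm}$ may be replaced by $D^{bm}$ in (iv).*

*Proof* Proposition 4.1 gives (i)⇒(ii). Lemma 4.1 and Proposition 3.1 give (ii)⇒(iii), and (iii)⇒(iv) is immediate. Proposition 4.2 gives (iv)⇒(i) and the last assertion. □

**Theorem 4.2** *Let $m\ge2$, $\operatorname{int}K\ne\emptyset$, and let $\Phi$ be a realizable model. Let $U\subseteq\mathbb R^p\setminus\{0\}$ be either open or disjoint from $\operatorname{bd}\Gamma$. Call a formula* guaranteed *if it holds for every realization and every $u\in U$.*

(i) *The formula*

$$D^{bm}\mathcal F(u)=\operatorname{Min}_KD^{bm}F(u)=\operatorname{Min}_KA(u)\ne\emptyset$$

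*is guaranteed if and only if $U\subseteq\Gamma$ and $\operatorname{WMin}_KA(u)=\operatorname{Min}_KA(u)$ for all $u\in U$.*

(ii) *The formula*

$$D^{bm}\mathcal P(u)=\operatorname{PrMin}_KD^{bm}F(u)=\operatorname{PrMin}_KA(u)\ne\emptyset$$

*is guaranteed if and only if $U\subseteq\Gamma$ and $\operatorname{WMin}_KA(u)=\operatorname{PrMin}_KA(u)$ for all $u\in U$.*

(iii) *The formula*

$$D^{bm}\mathcal W(u)=\operatorname{WMin}_KD^{bm}F(u)=\operatorname{WMin}_KA(u)\ne\emptyset$$

*is guaranteed if and only if $U\subseteq\Gamma$ and $\operatorname{WMin}_KA(u)\subseteq\overline M(u)$ for all $u\in U$.*

*When the conditions in (i) or (ii) hold, the corresponding formula also holds for $D^{lm}$ and $D^m$.*

*Proof* Sufficiency in (i) and (ii), and the last assertion, follow from Theorem 4.1(iii). For (iii), recall that $\Gamma$ is open and that the graph of $D^{bm}\mathcal W$ is closed. Applying (2) at directions near $u\in\Gamma$ therefore gives

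$$\overline M(u)\subseteq D^{bm}\mathcal W(u)\subseteq\operatorname{WMin}_KA(u),$$

which proves sufficiency.

Conversely, suppose that one of the formulas is guaranteed. Then $D^{bm}\mathcal W(u)\ne\emptyset$ on $U$ for every realization, so $U\subseteq\operatorname{cl}\Gamma$ by Proposition 4.2. Since $\Gamma$ is open and convex, $\operatorname{int}\operatorname{cl}\Gamma=\Gamma$. Either assumption on $U$ now gives $U\subseteq\Gamma$. The remaining condition follows from the first realization of Proposition 4.3 in cases (i) and (ii), and from the second in case (iii). □

**Corollary 4.1** *If, in addition, all $w_i=1$ and (8) holds, then Theorems 4.1 and 4.2 remain true when only realizations with $f\in C^m$ and $g\in C^\infty$ are admitted.*

*Proof* The realizations in Propositions 4.2 and 4.3 belong to this class. □

Condition (8) holds if $\langle\nu,\Phi(\cdot,0)\rangle$ is convex for every $\nu\in E^\circ$. It also holds if $K=\mathbb R_+$, $G$ is linear, and $C$ is polyhedral. In that case (5) shows that $h$ minimizes $P(\cdot,0)$ on the polyhedron $T(0)$, and (8) is the second-order necessary condition along feasible segments.

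In the examples below $K=\mathbb R^q_+$, and all $w_i$ and $d_j$ equal $1$ unless stated otherwise. In the first example every direction is critical.

**Example 4.1** Let $m=3$, $l=p=1$, $r=0$, and $P(x,u)=\bigl(u(x-u)^2,\,u(x+u)^2\bigr)$. Since $P(\cdot,0)=0$, the critical pairs are $(\pm1,\lambda)$ with any unit vector $\lambda\ge0$. As $\nabla_uP(\pm1,0)=(1,1)$, we get $\Gamma=(0,\infty)$. For $u>0$ the minimal and weakly minimal points of $A(u)$ coincide, and every realization satisfies

$$D^{b3}\mathcal F(u)=\bigl\{u^3\bigl((\tau-1)^2,(\tau+1)^2\bigr)\mid-1\le\tau\le1\bigr\}.$$

One realization is $f=P+\exp(-1/x^2)(1,1)$ with $\Omega=[-1,1]$, the exponential being $0$ at $x=0$. It has no growth of finite order, and neither Corollary 3.1 nor the theorems of [12] apply to it.

Weights make it possible to treat objectives with nonzero first derivative.

**Example 4.2** Let $m=2$, $p=1$, $w=(2,\frac12)$, $r=0$, and $P(x,u)=(x_1,\,-x_1+x_2^4-2ux_2^2)$. There is no critical direction, so $\Gamma=\mathbb R$. We have

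$$A(u)=\{v\mid v_1+v_2\ge-\max(u,0)^2\}.$$

For every realization, the second-order adjacent derivatives of $\mathcal P$, $\mathcal F$, and $\mathcal W$ at $u$ equal the boundary line of this half-plane.

The formula can fail for polynomial data even when the leading-order problem has a unique solution.

**Example 4.3** Let $m=2$, $P(x,u)=x_1x_2+x_2^2$, $G(x,u)=(-x_1,\,u-x_2,\,-u-x_2)$, and $C=-\mathbb R_+^3$. For $u\ne0$ the leading-order problem has the unique solution $(0,|u|)$, with value $u^2$.

The only critical direction is $h=(1,0)$. Its multipliers satisfy $\mu_1=0$ and $\lambda=\mu_2+\mu_3$, and $\langle\nu,\nabla_u\Phi(h,0)u\rangle=(\mu_2-\mu_3)u$. Both signs occur, so $\Gamma=\emptyset$.

Take $f=P-x_1^3/2$, $g(x,u)=G(x,u-x_1^2)$, and $\Omega=[-1,1]^2$. On $X(0)$ we have $f\ge x_1^3/2+x_2^2$, so this is a realization. For small $u>0$ the point $(\sqrt u,0)$ is feasible and has value $-u^{3/2}/2$. Hence $D^{b2}\mathcal F(u)=\emptyset$ for all $u>0$.

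Finally, the restriction on $U$ in Theorem 4.2 cannot be removed.

**Example 4.4** Let $m=3$, $l=1$, $p=2$, $G(x,u)=-x$, $C=-\mathbb R_+$, and $P(x,u)=(-x^3,\,x^2u_1+xu_2^2)$. This model is realized by $f=P+(0,x^4)$ and $g=G$, and $\Gamma=\{u\mid u_1>0\}$.

Let $a:=(0,1)\in\operatorname{bd}\Gamma$. For $u\in\Gamma\cup\{a\}$, every point of $A(u)$ is minimal. By (2) and the closedness of the graph of $D^{b3}\mathcal F$, every realization satisfies $A(a)\subseteq D^{b3}\mathcal F(a)$.

Conversely, let $f_{t_n}(\xi_n,u_n)\to v$ with $t_n\downarrow0$, $u_n\to a$, and $\xi_n\in X_{t_n}(u_n)$. By (S), $t_n\xi_n\to0$, so the first component of $f_{t_n}(\xi_n,u_n)$ is $-\xi_n^3+o(1+|\xi_n|^3)$. Thus $\{\xi_n\}$ is bounded and $v\in A(a)$. Therefore (1) holds at $a$ for every realization, although $a\notin\Gamma$.

## 5 Conclusions

For $m\ge2$, a solid ordering cone, and the $C^1$ problems of Definition 4.1, we have found exactly which leading terms guarantee the sensitivity formulas of [12], with nonempty values, on an open set of nonzero directions. There are only two obstructions. A multiplier of nonpositive sign at a critical direction allows higher-order terms to move the frontier by more than $O(t^m)$. A gap between the notions of efficiency in the leading-order problem allows those terms to change which points of the frontier survive.

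Three questions are not settled here. For $m=1$ and for general constraint maps, we have only the sufficient conditions of Section 3. At an individual direction in $\operatorname{bd}\Gamma\cup\{0\}$, Theorem 4.1 is exact for the lower Studniarski derivative, but we give no criterion for the adjacent formulas. Within the smaller class of $C^m$ objectives, necessity of the multiplier condition is proved only for unit weights and under (8).
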